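# Falsification from Finite Data: The Minimax Cost of Eliminating Structural Generators by Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal generator can be refuted only through finitely many samples, drawn from a system that no candidate may describe exactly. Eslami (2026) states that, under $\rho$-balanced separation and with accurate discrepancies, disagreement-driven selection identifies one of $N$ generators in $O(\rho^{-1}\log N)$ rounds. We show that this selection rule can need $N-1$ rounds. We then prove a finite-sample theorem for a different rule under a weaker condition, dispersion at radius $r$. Suppose the data stay within $\eta<r$ of one candidate, and put $\Delta=r-\eta$ and $J=\lceil\log_2(2\rho N)\rceil$. With probability at least $1-\delta$, the rule identifies that candidate using

$$
O\!\left(\frac J\rho\right)\ \text{rounds}\qquad\text{and}\qquad O\!\left(\frac{J}{\rho\Delta^2}\log\frac J\delta\right)\ \text{samples}.
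$$

Neither bound depends on the number of interventions or on the complexity of the critics. The round bound is minimax optimal. The sample bound is minimax optimal at every confidence level when $\eta\ge r/2$, and at every $\eta$ when $\delta\le1/J$. In particular, robust elimination has an unavoidable $\log\log N$ overhead, which noisy binary search does not have. Dispersion is also necessary for robust identification in few rounds.

**Keywords:** structural causal models; intervention design; generalized binary search; robust sequential testing; integral probability metrics; minimax lower bounds.

## 1 Introduction

In Adversarial Causal Intervention Falsification (ACIF), an experimenter chooses interventions and discards the generators whose predictions fail (Eslami, 2026). The sequential guarantee of that framework is its logarithmic elimination theorem. It assumes that every version space containing the truth can be cut into two $\gamma$-separated parts, each holding at least a $\rho$ fraction of the candidates. It concludes that $\lceil\ln N/(-\ln(1-\rho))\rceil$ rounds suffice.

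Three questions remain after that theorem. Its proof needs the selected intervention to be a balanced one, which maximal disagreement does not ensure. It takes accurate estimation as a hypothesis, and so does not say how much data is required. Finally, it requires the real system to be one of the candidates. This paper addresses all three.

**Contributions.**

1. We give a counterexample to the elimination theorem as stated (Proposition 3). We recover its exact round count from finite, misspecified data with a different rule (Proposition 7).
2. We weaken balanced separation to *dispersion*, and show that dispersion is necessary (Proposition 4).
3. Our main result, Theorem 8, attains the round and sample bounds of the abstract simultaneously. It allows arbitrary bounded critics and history-dependent misspecification, and it does not require knowledge of $\rho$. Under balanced separation it tolerates every $\eta<\gamma/2$, which is best possible.
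4. We prove matching lower bounds (Theorems 10 and 11). For constant $\rho,\Delta,\delta$ and $\eta\ge r/2$, the minimax sample complexity is $\Theta(\log N\log\log N)$.

Section 9 describes the regimes in which a factor $\log J$ remains open.

## 2 Background and related work

### 2.1 Generalized binary search

Greedy splitting with exact answers is classical (Dasgupta, 2004; Nowak, 2011). For binary answers, $1/\rho$ is essentially the *density* of Bshouty and Makhoul (2018), a relative of the extended teaching dimension (Hegedüs, 1995). Our round count and Proposition 4 adapt arguments from this literature.

There are two standard ways to handle noisy binary answers. Repeating each of $T$ queries costs a factor $\log(T/\delta)$. Reweighting the hypotheses gives $O(\log(N/\delta))$ samples in total, but under conditions that provide an informative query for every *weighting* of the class (Nowak, 2011; see also Naghshvar, Javidi and Chaudhuri, 2013). Balanced separation concerns only unweighted subsets. We show that the additive dependence on $\log N$ and $\log(1/\delta)$ is then impossible. We also show that the repetition factor can be reduced from $\log(J/(\rho\delta))$ to $\log(J/\delta)$, for arbitrary outcome laws.

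### 2.2 Active testing and causal discovery

Gan, Jia and Li (2021) give an $O(s^{-1}\log(N/\delta)\log N)$ approximation for active testing with correctly specified Bernoulli or Gaussian outcomes, where $s$ is the smallest nonzero divergence. Price and Zhou (2023) give a competitive algorithm for agnostic binary classification. Chen and Rakhlin (2025) treat robust interactive estimation through a decision-estimation coefficient. Xu and Zhang (2026) study fixed-confidence learning of linear-Gaussian causal models as $\delta\to0$. These works measure difficulty by other quantities. To our knowledge, the minimax sample complexity under an unweighted splitting condition has not been determined before.

### 2.3 Hypothesis selection and noisy tournaments

For a single experiment, Yatracos (1985) showed that one test function per pair of candidates suffices, at a cost of order $\log(N/\delta)/\Delta^2$ samples. Paying this in every round would give $\log(N/\delta)$ where Theorem 8 has $\log(J/\delta)$. The idea of extracting one test function per candidate by minimax duality is due to Bousquet, Kane and Moran (2019), and Lemma 5 is a one-sample form of it. For later work on the single-experiment problem, see Bousquet et al. (2021) and Kale, Shaeiri and Talwar (2026).

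Noisy knockout tournaments were studied by Feige et al. (1994) and Adler et al. (1994). Proposition 7 is such a tournament. The hard instance in Theorem 11 is a tournament in which matches between distant players are scarce.

## 3 Problem formulation

### 3.1 Generators, critics, and data

Let $\mathcal M$ be a class of $N$ generators and $\mathcal Q$ a possibly infinite set of interventions. Generator $M$ predicts the law $P_M^q$ on $\mathcal X$ under intervention $q$. Each $q$ has a symmetric class $\mathcal F_q$ of measurable critics with values in $[-1,1]$. Write $Pf=\mathbb E_Pf$ and

$$
d_q(P,P')=\sup_{f\in\mathcal F_q}(Pf-P'f).
$$

Inside $d_q$ we abbreviate $P_M^q$ to $M$.

A *round* consists of choosing an intervention and drawing one or more samples under it. The system is *$\eta$-close to $M_\star$* if, after every history and for every chosen $q$, the conditional law $R$ of the next sample satisfies $d_q(R,M_\star)\le\eta$. It is *stationary* if $R$ depends only on $q$. The setting of Eslami (2026) is stationary with $\eta=0$.

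Our upper bounds hold for all $\eta$-close systems, while our lower bounds use only stationary ones. Call a procedure *$(\eta,\delta)$-correct* if, for every $M$ and every stationary system that is $\eta$-close to $M$, it stops almost surely and returns $M$ with probability at least $1-\delta$.

We specify examples by their outcome laws. Each is realized by structural causal models $X=f_M(X_0,U)$, where the root $X_0$ is constant unless it is set by $\operatorname{do}(X_0=q)$. All candidates can thus be given the same observational law.

### 3.2 Separation conditions

Identify a law $P$ with the vector $(Pf)_{f\in\mathcal F_q}$. Let $\mathcal Z_q$ be the closure of the set of these vectors in the product space $[-1,1]^{\mathcal F_q}$. It is compact and convex, and we call its elements *forecasts*. The formula for $d_q$ extends to forecasts and still satisfies the triangle inequality. When $\mathcal X$ is finite, every forecast is a law.

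Fix a radius $r>0$. For $V\subseteq\mathcal M$ define

$$
k_q(V)=\min_{z\in\mathcal Z_q}\bigl|\{M\in V:d_q(z,M)\ge r\}\bigr|,
\qquad k(V)=\max_{q\in\mathcal Q}k_q(V).
$$

Whatever the outcome law under $q$ turns out to be, at least $k_q(V)$ candidates miss it by $r$ or more. Also let $\nu_q(V)$ be the largest number of disjoint pairs $\{M,M'\}\subseteq V$ with $d_q(M,M')\ge2r$.

**Definition 1 (Separation conditions).** Each condition below is required for every $V\ni M_\star$ with $|V|\ge2$.

- *Balanced separation* (Eslami, 2026, with $\gamma=2r$): for some $q$, the set $V$ splits into two parts of size at most $(1-\rho)|V|$, with $d_q(M,M')\ge2r$ for all $M,M'$ in different parts.
- *Matched separation*: $\max_q\nu_q(V)\ge\rho|V|$.
- *Dispersion*: $k(V)\ge\rho|V|$.

A condition holds *globally* if it holds for every choice of $M_\star$.

**Lemma 2 (Ordering of the conditions).** Balanced separation implies matched separation, which implies dispersion, with the same $\rho$ and $r$.

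*Proof.* Both parts of a balanced split have at least $\rho|V|$ members, so that many disjoint pairs cross the split. Every forecast is at distance at least $r$ from some member of a $2r$-separated pair, so $k_q\ge\nu_q$. ∎

Since the counts are integers, we may always assume $\rho\ge1/N$. Throughout,

$$
\Delta=r-\eta,\qquad J=\lceil\log_2(2\rho N)\rceil,\qquad L_j=\ln\frac{j(j+1)}{\delta}.
$$

### 3.3 Standard tools

Besides Hoeffding's lemma and Ville's maximal inequality, we use two published results.

**Minimax theorem** (Kneser, 1952; Fan, 1953). Let $Z$ be a compact convex subset of a Hausdorff topological vector space and let $G$ be a convex set. If $\Psi:Z\times G\to\mathbb R$ is affine in each argument and continuous in the first, then $\sup_g\min_z\Psi=\min_z\sup_g\Psi$.

**Change of measure** (Kaufmann, Cappé and Garivier, 2016, Lemma 1). Run an almost surely halting procedure on two stationary systems $P,P'$ with finitely many interventions and mutually absolutely continuous laws. For every event $E$ determined by the run,

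$$
\operatorname{kl}\bigl(\Pr\nolimits_P(E),\Pr\nolimits_{P'}(E)\bigr)\le\mathbb E_P\sum_t\operatorname{KL}\bigl(P^{q_t}\,\|\,P'^{\,q_t}\bigr). \tag{1}
$$

Here $\operatorname{kl}$ is binary relative entropy and the sum runs over samples. By joint convexity of $\operatorname{kl}$, the inequality survives averaging over a random choice of $(P,P',E)$.

For $\pm1$ variables with means $\Delta$ and $-\Delta$, where $0<\Delta\le1/2$, the divergence in either direction is

$$
\Delta\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2. \tag{2}
$$

## 4 Population theory

### 4.1 Maximal disagreement need not be balanced

**Proposition 3 (Linear elimination under balanced separation).** For every $N\ge2$ and $0<\gamma\le1/2$, there is a class with global balanced separation at $\rho=1/3$ and the following property. With exact discrepancies, every rule that maximizes pairwise disagreement to within $\gamma/4$ takes $N-1$ rounds for some truth.

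*Proof.* The models are $1,\dots,N$. The outcome is $Y\in\{-1,1\}$ and the critics are $\pm Y$, so $d_q$ is the absolute difference of means. Model $i$ has mean $\gamma\mathbf 1[i>j]$ under intervention $t_j$, for $1\le j<N$. It has mean $2\gamma\mathbf 1[i=j]$ under intervention $s_j$, for $2\le j\le N$. A median threshold $t_j$ splits any $V$ with $|V|\ge2$ into $\gamma$-separated parts of size at most $2|V|/3$.

Let the truth be model $1$. While some $j\ne1$ survives, $s_j$ has disagreement $2\gamma$. Every intervention not of this form has disagreement at most $\gamma$. The rule therefore selects such an $s_j$. Under it, every model except $j$ predicts the true law exactly, so only $j$ is refuted. ∎

For $N=8$ the rule takes seven rounds, while the stated bound is six.

### 4.2 Dispersion is necessary

**Proposition 4 (Necessity).** Suppose every forecast is a law, $0<r\le\eta$, and $\delta\le1/4$. If some $(\eta,\delta)$-correct procedure is limited to $T$ distinct interventions, then dispersion holds globally with $\rho=1/(4T)$.

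*Proof.* Fix $V$ with $|V|\ge2$. For each $q$, choose a law $z_q$ attaining $k_q(V)$, and call $(z_q)_q$ the reference system. For $M\in V$, modify it by using $P_M^q$ at those $q$ with $d_q(z_q,M)\ge r$. The modified system is $\eta$-close to $M$.

The runs on the two systems can be coupled to agree until a modified intervention is performed. Hence, on the reference system,

$$
1-\delta\le\Pr(\text{output }M)+\Pr\bigl(\text{some performed }q\text{ has }d_q(z_q,M)\ge r\bigr).
$$

Summing over $M\in V$ gives $(1-\delta)|V|\le1+Tk(V)$. Therefore $k(V)\ge|V|/(4T)$. ∎

Thus dispersion is necessary at radius $\eta$. Theorem 8 will show that it is sufficient at any larger radius.

## 5 Finite-sample theory

From now on $0\le\eta<r$. We never estimate a discrepancy. Instead, each sample adds a score to each candidate. A valid candidate is unlikely to accumulate a large score, but the *sum* of the scores grows whatever is observed.

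**Lemma 5 (Guaranteed evidence from one sample).** If $k_q(V)\ge1$, there are measurable functions $g_M:\mathcal X\to\mathbb R$, for $M\in V$, such that:

1. $g_M\le2$;
2. $\mathbb E_R\,e^{g_M}\le1$ for every law $R$ with $d_q(R,M)\le\eta$;
3. $\sum_{M\in V}g_M(x)\ge k_q(V)\Delta^2/3$ for every $x\in\mathcal X$.

*Proof.* For $f\in\mathcal F_q$ put

$$
g_{M,f}(x)=\Delta\bigl(f(x)-P_M^qf-\eta\bigr)-\Delta^2/2. \tag{3}
$$

Then $g_{M,f}\le2\Delta-\Delta^2/2\le2$. If $d_q(R,M)\le\eta$, Hoeffding's lemma gives

$$
\mathbb E_R\,e^{g_{M,f}}\le e^{\Delta(Rf-P_M^qf-\eta)}\le1.
$$

Let $G_M$ be the convex hull of the zero function and the functions $g_{M,f}$. Properties 1 and 2 are preserved by convex combinations, so they hold throughout $G_M$.

A forecast $z$ acts linearly on finite combinations of critics and constants. This action is well defined, because any linear identity among such functions holds for all laws and passes to their limits. The payoff $\Psi(z,g)=\sum_Mz(g_M)$ on $\mathcal Z_q\times\prod_MG_M$ is affine in each argument and continuous in $z$. By the minimax theorem,

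$$
\sup_g\min_z\Psi(z,g)=\min_z\sum_{M\in V}\Bigl(\Delta\bigl(d_q(z,M)-\eta\bigr)-\tfrac{\Delta^2}{2}\Bigr)_+\ge k_q(V)\frac{\Delta^2}{2}.
$$

Choose $g$ with $\min_z\Psi(z,g)\ge k_q(V)\Delta^2/3$. Taking $z$ to be the point mass at $x$ gives property 3. ∎

For separated pairs, the scores can be written down directly.

**Lemma 6 (Explicit scores).** If $d_q(M,M')\ge2r$, there are $g_M,g_{M'}$ with properties 1 and 2 and with $g_M+g_{M'}\ge\Delta^2/2$ everywhere. In particular, a maximum matching gives scores as in Lemma 5 with $\nu_q$ in place of $k_q$.

*Proof.* Choose $f$ with $P_{M'}^qf-P_M^qf\ge2r-\Delta/2$. By (3),

$$
g_{M,f}+g_{M',-f}=\Delta\bigl(P_{M'}^qf-P_M^qf-2\eta\bigr)-\Delta^2\ge\Delta^2/2.
$$

For the second claim, use these scores on each matched pair and zero on unmatched models. ∎

This is already enough to recover the round count claimed by Eslami (2026).

**Proposition 7 (The original round count).** Assume matched separation and a system that is $\eta$-close to $M_\star$. Put $T=\lceil\ln N/(-\ln(1-\rho))\rceil$. With probability at least $1-\delta$, one can identify $M_\star$ in at most $T$ rounds of $m=\lceil4\Delta^{-2}\ln(T/\delta)\rceil$ samples each.

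*Proof.* In each round, choose $q$ maximizing $\nu_q(V)$ together with a maximum matching. Sum the scores of Lemma 6 over $m$ samples. From each pair, delete the member with the larger total, breaking ties arbitrarily.

A deleted model has total at least $m\Delta^2/4$. By property 2 and Markov's inequality, $M_\star$ is deleted in a given round with probability at most $e^{-m\Delta^2/4}\le\delta/T$. While it survives, each round removes at least $\rho|V|$ models. ∎

## 6 Sequential adversarial intervention selection

### 6.1 Version-space algorithm

Proposition 7 spends part of its error budget in every round. The next algorithm carries evidence across interventions, and draws on the budget only once for each halving of the version space. A parameter $\alpha\in(0,1)$ trades rounds against samples.

**Algorithm 1 (Elimination by accumulated evidence).** The inputs are $r,\eta,\delta,\alpha$.

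1. Set $V=\mathcal M$, $j=1$, $n_1=N$, and $S_M=0$ for every $M$.
2. If $k(V)=0$, return $V$. Otherwise begin a round: set $V^0=V$ and choose $q$ with $k_q(V^0)=k(V^0)$.
3. While $|V^0\setminus V|<\alpha k(V^0)$:
   - Take the scores $g_M$ of Lemma 5 for $(V,q)$, draw one sample $X$ under $q$, and add $g_M(X)$ to $S_M$ for each $M\in V$.
   - Remove from $V$ every $M$ with $S_M\ge L_j$.
   - If $|V|\le n_j/2$, increase $j$ by one, set $n_j=|V|$, and reset the scores to zero.
4. Go to step 2.

The samples taken at a given value of $j$ form *epoch* $j$. Epochs and rounds need not begin or end together.

### 6.2 Elimination under dispersion

**Theorem 8 (Robust logarithmic elimination).** Assume dispersion with parameters $\rho$ and $r$, and let the system be $\eta$-close to $M_\star$ with $\eta<r$. With probability at least $1-\delta$, Algorithm 1 returns $\{M_\star\}$ after at most

$$
\min\left\{\left\lceil\frac{\ln N}{-\ln(1-\alpha\rho)}\right\rceil,\ \frac{J}{\alpha\rho}\right\}
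$$

rounds and at most

$$
\frac{9J}{(1-\alpha)\rho\Delta^2}\left(\ln\frac{J(J+1)}{\delta}+4\right)
$$

samples. If dispersion holds globally, both resource bounds hold on every run.

*Proof.* Removing one model lowers $k_q$ by at most one. So whenever step 3 draws a sample,

$$
k_q(V)\ge k(V^0)-|V^0\setminus V|>(1-\alpha)k(V^0)>0, \tag{4}
$$

and Lemma 5 applies.

*Retention of $M_\star$.* The intervention and the scores used for a sample are determined by the past. Suppose $M_\star$ is present when epoch $j$ starts. By property 2, $e^{S_{M_\star}}$ is then a nonnegative supermartingale during that epoch, with initial value one. By Ville's inequality, $M_\star$ is removed in epoch $j$ with probability at most $e^{-L_j}=\delta/(j(j+1))$. These probabilities sum to $\delta$.

The rest of the proof is deterministic. It uses only that $k(V^0)\ge\rho|V^0|$ in every round. This holds if $M_\star$ is retained, and it holds always under global dispersion.

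*Samples.* Consider the sum of the scores of the $n_j$ models present at the start of epoch $j$, freezing each score when its model is removed. By property 1, no score exceeds $L_j+2$. The sum therefore starts at zero and never exceeds $n_j(L_j+2)$.

Each sample of the epoch is drawn with $|V^0|\ge|V|>n_j/2$. By (4) and property 3, it raises the sum by at least

$$
(1-\alpha)\max\{1,\rho n_j/2\}\,\Delta^2/3.
$$

Hence epoch $j$ contains at most

$$
\frac{3(L_j+2)}{(1-\alpha)\Delta^2}\min\{n_j,2/\rho\} \tag{5}
$$

samples. Since $n_j\le2^{1-j}N$, we have $n_{J+i}\le2^{-i}/\rho$. Also $L_{J+i}\le L_J+2\ln(1+i)\le L_J+2i$. Thus

$$
\begin{aligned}
\rho\sum_j(L_j+2)\min\{n_j,2/\rho\}
&\le2J(L_J+2)+\sum_{i\ge1}2^{-i}(L_J+2+2i)\\
&=2J(L_J+2)+L_J+6\ \le\ 3J(L_J+4).
\end{aligned}
$$

Together with (5), this proves the sample bound and shows that the algorithm stops.

*Rounds.* Each round removes at least an $\alpha\rho$ fraction of $V$, and $k(V)=0$ once $|V|\le1$. This gives the first round bound.

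At most $\lceil\ln(\rho N)/(\alpha\rho)\rceil$ rounds start with $|V|>1/\rho$. At most $1/\rho-1$ rounds follow, since each removes a model. The total is at most $(1+\ln(\rho N))/(\alpha\rho)\le J/(\alpha\rho)$.

*Output.* The final set has $k(V)=0$. If it contains $M_\star$, dispersion forces it to be $\{M_\star\}$. ∎

By Lemma 2, the theorem applies under balanced separation for every $\eta<\gamma/2$, with $\Delta=\gamma/2-\eta$.

**Remark 9 (Implementation).** Under matched separation, the proof is unchanged if $k_q$ is replaced by $\nu_q$ and Lemma 5 by Lemma 6, because removing one model also lowers $\nu_q$ by at most one. Suppose $\mathcal Q$ is finite, and the pairwise discrepancies, the critics of Lemma 6, and their model expectations are available. Each step then needs only maximum matchings and critic evaluations, and takes time polynomial in $N$ and $|\mathcal Q|$.

## 7 Minimax lower bounds

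In this section $1/N\le\rho\le1/3$, $0\le\eta<r\le1/2$, and $\delta\le1/4$. We use the fact that $\lceil\rho v\rceil\le v/2$ for every integer $v\ge2$.

### 7.1 Confidence must be paid for in every round

**Theorem 10 (Lower bound under balanced separation).** There is a class of $N$ generators with global balanced separation and the following property. On some stationary system that is $\eta$-close to a candidate, every $(\eta,\delta)$-correct procedure uses in expectation at least

$$
\frac{J}{48\rho}\ \text{distinct interventions}\qquad\text{and}\qquad\frac{J\ln(1/\delta)}{216\,\rho\Delta^2}\ \text{samples}.
$$

*Proof.* The models are $1,\dots,N$. Put $c_i=1/(1+4\rho i)$. The interventions are the sets $I\subseteq\{2,\dots,N\}$ with $\sum_{i\in I}c_i\le1$. The outcome is $Y\in\{-1,1\}$ and the critics are $\pm Y$. Under $I$, model $i$ has mean $r$ if $i\in I$ and mean $-r$ otherwise.

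*Balanced separation.* Let $|V|=v\ge2$, and let $I$ consist of the $\lceil\rho v\rceil$ largest elements of $V$. They all exceed $v/2$. If $|I|=1$, then $I$ is admissible. Otherwise $\rho v>1$, so $|I|\le2\rho v$. Each $i\in I$ has $c_i\le1/(2\rho v)$, so $I$ is again admissible. Both $I$ and $V\setminus I$ have at least $\rho v$ elements, and they are $2r$-separated.

*Total weight.* Let $W=\sum_{i=2}^Nc_i$ and $\Lambda=\ln((7+12\rho N)/11)$. Comparing with an integral and using $\rho\le1/3$,

$$
W\ge\frac1{4\rho}\ln\frac{1+4\rho+4\rho N}{1+8\rho}\ge\frac{\Lambda}{4\rho}.
$$

Since $\Lambda\ge\max\{1/2,\ln(\rho N)\}$, we have $J\le2+\log_2(\rho N)\le6\Lambda$. Hence $W\ge J/(24\rho)$.

*Interventions.* Let system $i$ have mean $\Delta$ under each $I\ni i$ and mean $-\Delta$ otherwise. It is $\eta$-close to model $i$. For $i\ge2$, systems $1$ and $i$ differ only on sets containing $i$. By coupling, the run on system $1$ performs such a set with probability at least $1-2\delta\ge1/2$. Multiply by $c_i$ and sum over $i$. Each intervention has weight at most one, so the expected number of distinct interventions is at least $W/2$.

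*Samples.* Let $m_i$ be the expected number of samples, on system $1$, taken under sets containing $i$. By (1) and (2),

$$
3\Delta^2m_i\ge\operatorname{kl}(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac13\ln\frac1\delta.
$$

The expected number of samples is at least $\sum_{i\ge2}c_im_i\ge W\ln(1/\delta)/(9\Delta^2)$. ∎

The theorem includes the realizable case $\eta=0$. At $\eta=r$, all the systems in its proof coincide. So the tolerance $\eta<\gamma/2$ cannot be enlarged.

### 7.2 The iterated logarithm is necessary

The term $\ln J$ in Theorem 8 comes from a union bound over epochs. In noisy binary search, such a term can be removed by backtracking (Feige et al., 1994). Here it cannot. Misspecification allows false candidates to imitate the truth at every scale, and a procedure that discards them cheaply also risks discarding the truth at every scale.

**Theorem 11 (Lower bound at constant confidence).** There are absolute constants $c>0$ and $J_0$ with the following property. If $J\ge J_0$ and $r/2\le\eta<r$, there is a class of $N$ generators with global matched separation for which every $(\eta,1/4)$-correct procedure uses in expectation at least

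$$
c\,\frac{J\ln J}{\rho\Delta^2}
$$

samples on some stationary system that is $\eta$-close to a candidate.

*Proof.* Put $h=J-6$, so that $2^h<\rho N/16$.

**Step 1: the class.** The models are $0,\dots,N-1$. The *level-$i$ blocks* are the sets on which $\lfloor x/2^i\rfloor$ is constant. A pair of models *crosses level $i$* if its members lie in different level-$i$ blocks. The price of a pair is

$$
\sum_{i=0}^{h-1}2^i\,\mathbf 1[\text{the pair crosses level }i].
$$

An intervention is a set of disjoint pairs with total price at most $18\rho N$. Its outcome is a vector of independent signs $Y_e$, one for each of its pairs $e$, and its critics are $\pm Y_e$. For $e=\{x,y\}$ with $x<y$, the mean of $Y_e$ is $r$ under model $x$, is $-r$ under model $y$, and is zero under every other model. The two members of $e$ are therefore $2r$-separated.

To check matched separation, let $|V|=v\ge2$ and $\ell=\lceil\rho v\rceil$. If $\ell\le2$, any $\ell$ disjoint pairs are admissible, since each has price less than $2^h$.

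Otherwise $\rho v>2$, so $v>6$ and $\ell\le3\rho v/2$. Choose $i$ with $6N/v\le2^i<12N/v$. There are at most $v/6+1\le v/3$ level-$i$ blocks. Pairing the elements of $V$ within blocks leaves at most one unpaired element per block. This gives at least $v/3$ pairs, and hence at least $\ell$. Each has price less than $2^i$, so $\ell$ of them have total price at most $18\rho N$.

**Step 2: the systems.** Given distinct numbers $U=(U_x)_x$, define a stationary system with independent coordinates as follows. For $e=\{x,y\}$ with $x<y$, the mean of $Y_e$ is $\Delta$ if $U_x<U_y$ and $-\Delta$ otherwise.

This system is $\eta$-close to the model with the smallest $U_x$. On a pair containing that model, the means differ by $r-\Delta=\eta$. On any other pair they differ by $\Delta$, and $\Delta\le\eta$ because $\eta\ge r/2$.

Fix a correct procedure with output $\widehat M$, and let $n$ be its largest expected sample count over these finitely many systems. Draw the $U_y$ independently and uniformly from $[0,1]$, and independently mark a uniformly random model $x$. Consider two experiments:

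- Under $\mathbb P_0$, the procedure runs on the system given by $U$. The mark is independent of the run.
- Under $\mathbb P_*$, it runs on the system obtained by replacing $U_x$ with $-1$. The correct answer is $x$.

Let $K_i$ count the samples whose intervention puts $x$ in a pair crossing level $i$, and set

$$
b_i=\Delta^22^i\,\mathbb E_0K_i.
$$

Averaged over the mark, each sample contributes to $\sum_{i<h}2^iK_i$ twice the price of its intervention divided by $N$. Therefore

$$
\sum_{i<h}b_i\le36\rho\Delta^2n. \tag{6}
$$

By (6), it suffices to derive a contradiction, for all sufficiently large $h$, from

$$
\sum_{i<h}b_i\le\frac{h\ln h}{384}. \tag{7}
$$

**Step 3: local champions.** For $0\le i<h$, let $D_i$ be the event that $U_y>2^{-i-1}$ for all $y\ne x$ in the level-$i$ block of $x$. Let $C_i=D_i\cap\{U_x\le2^{-i-1}\}$. A union bound gives $\Pr(D_i)\ge1/2$, and so $\Pr(C_i)\ge2^{-i-2}$. Define

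$$
\mathsf Q_i=\mathbb P_0(\,\cdot\mid C_i),\qquad \mathsf P_i=\mathbb P_*(\,\cdot\mid C_i).
$$

For every event $E$ determined by the mark and the run,

$$
\mathsf Q_i(E)\le2^{i+2}\,\mathbb P_0(E),\qquad \mathsf P_i(E)=\mathbb P_*(E\mid D_i)\le2\,\mathbb P_*(E). \tag{8}
$$

The equality holds because, under $\mathbb P_*$, the discarded value $U_x$ is independent of the mark, the other values, and the run.

The pair $(x,U)$ has the same law under $\mathsf Q_i$ and $\mathsf P_i$. On $C_i$, the mark already has the smallest value in its level-$i$ block. Given $(x,U)$, the two systems therefore differ only on pairs that contain $x$ and cross level $i$. By (2), a sample counted by $K_i$ contributes at most $3\Delta^2$ to the right side of (1), and every other sample contributes zero.

**Step 4: a local champion is usually tested outside its block.** Put

$$
m=\lceil1/(100\Delta^2)\rceil,\qquad A_i=\{K_i\ge m\}.
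$$

Stop the run when it halts, or when it requests the sample that would make $K_i=m$, before that sample is observed. The stopped run determines the event $A_i\cup\{\widehat M=x\}$. Its divergence is at most $3\Delta^2(m-1)<0.03$. By (1) and Pinsker's inequality, the probabilities of this event under $\mathsf Q_i$ and $\mathsf P_i$ differ by at most $1/8$.

Correctness gives $\mathsf P_i(\widehat M=x)\ge3/4$, while (8) gives $\mathsf Q_i(\widehat M=x)\le2^{i+2}/N\le1/8$. Hence

$$
\mathsf Q_i(A_i)\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12. \tag{9}
$$

**Step 5: it is often abandoned soon afterwards.** Put $s=\lfloor\sqrt h\rfloor$. For $0\le i<h-s$, Markov's inequality, (8) and (7) give

$$
\mathsf Q_i(A_{i+s})\le\frac{2^{i+2}\,\mathbb E_0K_{i+s}}{m}\le400\cdot2^{-s}b_{i+s}\le2^{1-s}h\ln h\le\frac14
$$

once $h$ is large. With (9), the event $B_i=A_i\setminus A_{i+s}$ satisfies $\mathsf Q_i(B_i)\ge1/4$.

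**Step 6: the truth runs the same risk at every scale.** Apply (1) to the whole run. By Step 3,

$$
\operatorname{kl}\bigl(\mathsf Q_i(B_i),\mathsf P_i(B_i)\bigr)\le3\Delta^2\,\mathbb E_{\mathsf Q_i}K_i\le12b_i.
$$

Since $\operatorname{kl}(a,b)\ge a\ln(1/b)-\ln2$, it follows that $\mathsf P_i(B_i)\ge e^{-48b_i}/16$. By (8),

$$
\mathbb P_*(B_i)\ge e^{-48b_i}/32.
$$

The events $A_i$ decrease with $i$, so any outcome belongs to at most $s$ of the events $B_i$. For large $h$ we have $h-s\ge h/2$. By (7), the average of $b_i$ over $0\le i<h-s$ is then at most $(\ln h)/192$. Jensen's inequality gives

$$
\sqrt h\ \ge\ \sum_{i<h-s}\mathbb P_*(B_i)\ \ge\ \frac{h}{64}\,e^{-(\ln h)/4}\ =\ \frac{h^{3/4}}{64}.
$$

This is false for large $h$. So (7) fails, and (6) gives the theorem. ∎

### 7.3 The minimax rates

**Corollary 12 (Minimax cost of elimination).** Consider the worst case over classes of $N$ generators with global dispersion $(\rho,r)$, in the parameter range of this section. The optimal expected number of rounds of an $(\eta,\delta)$-correct procedure is $\Theta(J/\rho)$. If $\eta\ge r/2$ or $\delta\le1/J$, the optimal expected number of samples is

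$$
\Theta\!\left(\frac{J}{\rho(r-\eta)^2}\,\ln\frac J\delta\right).
$$

The constants are absolute, and Algorithm 1 with $\alpha=1/2$ attains both rates at once. The same statements hold for global matched separation. For global balanced separation, the round rate always holds, and the sample rate holds when $\delta\le1/J$.

*Proof.* The upper bounds follow from Theorem 8 and Lemma 2. Theorem 10 gives the lower bound on rounds. It also gives the lower bound on samples when $\delta\le1/J$ or $J<J_0$, because then $\ln(J/\delta)=O(\ln(1/\delta))$. In the remaining case $\eta\ge r/2$ and $\ln(J/\delta)\le2\ln J$, so Theorem 11 applies. ∎

## 8 Worked example: dispersion without separated pairs

Let the outcome space be $\{0,1,\dots,N\}$, and allow all critics with values in $[-1,1]$, so that $d_q$ is the $\ell_1$ distance. The models are $1,\dots,N$. Under $q_0$, model $i$ emits $i$ with probability $3/4$ and emits $0$ otherwise. Under $q_j$, for $j\ge1$, model $j$ emits $j$ and all other models emit $0$. Take $\eta=0.8$ and $r=1$.

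Under $q_0$, any two models are at distance $1.5<2\eta$, so this intervention supports no robust test between a pair. Under $q_j$, every separated pair contains $j$. Thus balanced or matched separation at any $\gamma>2\eta$ forces $\rho\le1/N$.

On the other hand, a law within distance less than $1$ of model $i$ under $q_0$ must give the point $i$ mass greater than $1/4$. This can hold for at most three models at once. So for $|V|\ge2$,

$$
k(V)\ge\max\{1,|V|-3\}\ge|V|/4.
$$

Dispersion holds with $\rho=1/4$. Theorem 8 gives $O(\log N)$ rounds, where the pairwise conditions guarantee only $O(N)$.

## 9 Failure modes and scope

**The remaining gap.** When $\delta>1/J$, we have not determined the sample complexity for $\eta<r/2$, nor for the narrower family of classes with balanced separation. In these cases Theorems 8 and 10 differ by a factor of at most $O(\log J)$. The construction of Theorem 11 uses both misspecification and matched separation.

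**Worst case versus a given class.** Corollary 12 is a minimax statement. A class with additional structure may need fewer samples.

**Declared tolerance.** The algorithm takes $\eta$ and $r$ as inputs. If no candidate is within $\eta$ of the system, its output carries no guarantee.

**Computation.** Under dispersion alone, we do not claim that $k_q$ or the scores of Lemma 5 can be computed efficiently. Remark 9 covers the original assumption of balanced separation.

## 10 Conclusion

Logarithmic elimination requires choosing an intervention by how many candidates it must refute, which the largest pairwise disagreement does not measure. With that choice, and with evidence carried across rounds, the guarantee extends to finite samples, arbitrary bounded critics, and misspecification up to the identifiability threshold. The cost is $O(\Delta^{-2}\log(J/\delta))$ samples for each of $O(J/\rho)$ rounds, and for $\eta\ge r/2$ neither the round count nor the total sample count can be improved in order.
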